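\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{theorem}[Lemma]{Theorem}
\newtheorem{lemma}[Lemma]{Lemma}
\newtheorem{corollary}[Lemma]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\textbf{Proof. }}
\newcommand{\epf}{\hfill$\blacksquare$\bigskip}

\begin{document}

\title[On the sharpness of the uniqueness condition]
{On the sharpness of the uniqueness condition for the optimal control of second grade fluids in a disk}
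\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider velocity tracking for a two-dimensional second grade fluid with a Navier slip condition, the controls ranging over a ball of $L^2(0,T;H^1)$. Almeida, Chemetov and Cipriano proved that the optimal control is unique when the cost coefficient $\lambda$ exceeds a quantity exponential in the $H^3$ norm of the initial velocity. We show that in the disk this exponential growth is necessary, already for the zero target. For all positive values of the parameters there are a smooth vortex $Y$ and $c>0$ such that, for large $A$, the initial velocity $AY$ has a continuum of optimal controls for every $0\le\lambda\le e^{cA}$. We also determine, except for the endpoint, the Sobolev norms in which smallness of the initial velocity gives uniqueness for a given $\lambda>0$. In the disk with zero target, uniqueness fails for smooth data arbitrarily small in $H^s$, $s<2$. In any smooth bounded simply connected domain, it holds for small targets and for $H^3$ data that are small in $H^s$, $s>2$.
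\end{abstract}

\maketitle

\section{Introduction}

Bringing a moving fluid to rest, or close to a prescribed motion, with little effort is a basic task of flow control. Since the equations of motion are nonlinear, the corresponding minimization problem is not convex, and there may be several best strategies. The usual remedy is to increase the weight $\lambda$ of the control in the objective functional. It is then important to know how large this weight has to be.

We address this question for second grade fluids, a viscoelastic model of differential type. Under a Navier slip condition, the two-dimensional equations are globally well posed in $H^3$ \cite{BR}. Existence of optimal controls and first-order optimality conditions for velocity tracking were obtained in \cite{AC}. Almeida, Chemetov and Cipriano \cite{ACC} then proved a second-order sufficient condition and the uniqueness of the optimal control, for $\lambda$ above explicit thresholds. As functions of the initial velocity $y_0$ and the horizon $T$, their thresholds grow like $\exp(CT\|y_0\|_{H^3})$. Uniqueness results of the same kind are known for third grade fluids \cite{TC} and for boundary mixing by second grade fluids \cite{Ki}; for the Navier--Stokes system see \cite{Fu}. The exponential comes from Gronwall's lemma and the norm from the existence theory, so one may hope to improve both.

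In the opposite direction, Pighin \cite{Pi} constructed special targets for which semilinear elliptic control problems have two global minimizers. Christof and Hafemeyer \cite{CH} showed that an unconstrained tracking problem with a non-affine, weakly continuous control-to-state mapping has several solutions for some choice of the desired state and the desired control. In both works the target has to be chosen, and no rate is obtained. We know of no published lower bound for the thresholds of \cite{ACC}.

In the present article the target is fixed, and non-uniqueness is caused by the initial velocity. Let the domain be the unit disk, the target zero, and the admissible set a ball. Denote by $\Lambda_s(R)$ the supremum of the $\lambda>0$ for which some initial velocity of class $H^3$ with $\|y_0\|_{H^s}\le R$ has more than one optimal control. For all positive values of the viscosity, the viscoelastic parameter and $T$, we prove (Theorem \ref{T4}) that
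\[
\begin{array}{ll}
e^{c_-TR}\le\Lambda_s(R)\le e^{c_+TR}\ \text{ for large }R,&\text{if } s\ge3,\\[1mm]
\Lambda_s(R)=\infty\ \text{ for every }R>0,&\text{if } 0\le s<2,\\[1mm]
\Lambda_s(R)\to0\ \text{ as }R\to0,&\text{if } s>2.
\end{array}
\]
Thus the growth found in \cite{ACC} is the true one, up to the constant in the exponent. For small data, the norm of $H^3$ can be replaced by that of $H^s$ if $s>2$, in any smooth bounded simply connected domain, but not if $s<2$. In particular, small initial energy does not imply uniqueness, however viscous and elastic the fluid and however expensive the control. The second-order condition of \cite{ACC} fails at every optimal pair of our examples. We do not settle the endpoint $s=2$, and our lower bounds concern only the disk.

The examples are small shielded vortices with an unstable mode of angular wave number four. An exponentially weak force excites this mode, which then lowers the kinetic energy. The optimal control therefore breaks the rotational symmetry, and all its rotations are optimal. The remark that a non-symmetric minimizer cannot be unique is also used in \cite{Pi}. The reduction of a vortex with two vorticity jumps to a $2\times2$ matrix is classical for ideal fluids \cite{Fl}. Unstable vortices were used to prove non-uniqueness for the forced Euler equations by Vishik \cite{Vi} and, starting from piecewise constant ones, in \cite{CFMS}. Unstable parallel flows on the torus are known for the $\alpha$-Euler and second grade equations \cite{DLMVW}, \cite{Va}. Here we need in addition the sign of the effect of the instability on the objective functional, with estimates that are uniform as the vortex shrinks.

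Section 2 states the problem and gives estimates for the control-to-state mapping below $H^3$. Section 3 constructs the vortex. The main theorems are proved in Section 4.

\section{Setting of the problem and preliminary results}

Let $\cO\subset\mathbb R^2$ be a bounded simply connected domain with $C^\infty$ boundary $\Gamma$, unit normal $\mathrm n$ and unit tangent $\tau$. Fix $\alpha,\nu,T,L>0$ and put $Q=(0,T)\times\cO$, $\kappa=\nu/\alpha$. With $\upsilon(y)=y-\alpha\Delta y$ and $Dy=(\nabla y+\nabla y^T)/2$, the state equations are
\begin{equation}\label{state}
\left\{
\begin{array}{ll}
\partial_t\upsilon(y)=\nu\Delta y-\curl\upsilon(y)\times y-\nabla\varpi+u,\quad \dv y=0&\text{in }Q,\\
y\cdot\mathrm n=0,\quad(\mathrm n\cdot Dy)\cdot\tau=0&\text{on }(0,T)\times\Gamma,\\
y(0)=y_0&\text{in }\cO.
\end{array}\right.
\end{equation}
We write $(\cdot,\cdot)$ for the scalar product of $L^2$, $\|\cdot\|_p$ for the norm of $L^p$, and $\|\cdot\|_Q$ for that of $L^2(Q)$. As in \cite{ACC},
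\begin{gather*}
V=\{v\in H^1:\dv v=0,\ v\cdot\mathrm n|_\Gamma=0\},\qquad (v,\phi)_V=(v,\phi)+2\alpha(Dv,D\phi),\\
W=\{v\in V\cap H^2:(\mathrm n\cdot Dv)\cdot\tau|_\Gamma=0\}.
\end{gather*}
By Korn's inequality, $\|\cdot\|_V$ is equivalent to the $H^1$ norm. Every $\phi\in V$ is $\nabla^\perp\varphi=(-\partial_2\varphi,\partial_1\varphi)$ for a unique stream function $\varphi\in H^2\cap H^1_0$. Constants $C$ may depend on $\cO,\alpha,\nu,T$ and on Sobolev exponents, but on nothing else.

For $f\in L^2$, define $Kf\in V$ by $(Kf,\phi)_V=(f,\phi)$ for all $\phi\in V$. Then $\|Kf\|_V\le\|f\|_2$. By the regularity theory of the Stokes system with slip (see the proof of Lemma 2.3 in \cite{AC}), $Kf\in W$, the field $\upsilon(Kf)-f$ is a gradient, and
\begin{equation}\label{K}
\|Kf\|_{H^{k+2}}\le C\|f\|_{H^k},\qquad k=0,1,\dots
\end{equation}
Green's formula gives $y=K\upsilon(y)$ for $y\in W$. Note also that $2\nu(Dy,D\phi)=\kappa((I-K)y,\phi)_V$.

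Put $q(y)=\curl\upsilon(y)$, $z\wedge\phi=z_1\phi_2-z_2\phi_1$ and $[z,\phi]=z\cdot\nabla\phi-\phi\cdot\nabla z$. For $z\in W$ and $\phi=\nabla^\perp\varphi\in V$ we have $z\wedge\phi=z\cdot\nabla\varphi\in H^1_0$ and $[z,\phi]=\nabla^\perp(z\wedge\phi)$. The nonlinear term corresponds to the form
\begin{equation}\label{N}
N(y,z,\phi)=\langle q(y),z\wedge\phi\rangle=-(\upsilon(y),[z,\phi]),\qquad y,z\in W,\ \phi\in V.
\end{equation}
It is antisymmetric in $z,\phi$, it equals $-(y,[z,\phi])_V$ when $[z,\phi]\in V$, and
\begin{equation}\label{N0}
|N(y,z,\phi)|\le C\|y\|_{H^2}\|z\|_{H^2}\|\phi\|_V.
\end{equation}

Let $\cU=L^2(0,T;H^1)$, with $\|u\|_\cU^2=\|u\|_Q^2+\|\nabla u\|_Q^2$. \emph{We always assume that $y_0\in W\cap H^3$.} By \cite{BR} and \cite[Proposition 3.2]{AC}, for $u\in\cU$ there is a unique $y=S(u)\in L^\infty(0,T;W\cap H^3)$ with $\partial_ty\in L^2(0,T;V)$, $y(0)=y_0$ and
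\begin{equation}\label{weak}
(\partial_ty,\phi)_V+2\nu(Dy,D\phi)+N(y,y,\phi)=(u,\phi),\qquad\forall\phi\in V.
\end{equation}
This is the solution of \eqref{state}, and it satisfies
\begin{equation}\label{apriori}
\|y\|_{L^\infty(0,T;V)}\le C(\|y_0\|_V+\|u\|_Q),\quad
\|y\|_{L^\infty(0,T;H^3)}\le C(\|y_0\|_{H^3}+\|u\|_\cU).
\end{equation}
By \cite[Proposition 4.3]{AC}, for $w\in L^2(Q)$ the linearized equation
\begin{equation}\label{lin}
(\partial_tz,\phi)_V+2\nu(Dz,D\phi)+N(z,y,\phi)+N(y,z,\phi)=(w,\phi),\qquad z(0)=0,
\end{equation}
has a unique solution $z=S'(u)[w]\in L^\infty(0,T;W)$ with $\partial_tz\in L^2(0,T;V)$, which depends linearly and boundedly on $w$.

Given $y_d\in L^2(Q)$ and $\lambda\ge0$, the control problem is
\[
(\mathcal P)\qquad\text{minimize }\ J(u)=\tfrac12\|S(u)-y_d\|_Q^2+\tfrac\lambda2\|u\|_Q^2\ \text{ over }\ \cU_{ad}=\{\|u\|_\cU\le L\}.
\]
It has at least one solution \cite[Theorem 1.1]{AC}.

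The next three lemmas give estimates which involve only the $H^s$ norm of the state.

\begin{lemma}\label{L1}
Let $2<s\le3$, $y\in W\cap H^3$ and $z,p\in W$. Then
\begin{align}
|N(z,z,y)|&\le C\|y\|_{H^s}\|z\|_V^2,\label{N1}\\
|N(z,z,p)|&\le C\|p\|_{H^2}\|z\|_{H^{s-1}}^2,\label{N2}\\
|N(z,y,Kz)+N(y,z,Kz)|&\le C\|y\|_{H^s}\|z\|_2^2.\label{N3}
\end{align}
\end{lemma}

\pf Expand $N(z,z,p)=-(z,[z,p])_V$. Since $(z,p\cdot\nabla z)=0$ and $(Dz,p\cdot\nabla Dz)=0$,
\[
|N(z,z,p)|\le C\int_\cO|\nabla p|(|z|^2+|\nabla z|^2)+|\nabla^2p|\,|z|\,|\nabla z|\,dx.
\]
Now $H^{s-1}\subset L^\infty$, $H^{s-2}\subset L^k$ for some $k>2$, and $H^1\subset L^k$ for all finite $k$. H\"older's inequality gives \eqref{N1} and \eqref{N2}.

For \eqref{N3}, put $p=Kz$. We use that $[y,p]\in W$. This property of the slip condition goes back to \cite{Sh}, and we recall a proof. By \eqref{K}, smooth fields are dense in $W\cap H^3$, so we may take $y,p$ smooth. Let $h$ be a symmetric two-tensor with $h(\mathrm n,\tau)=0$ on $\Gamma$. Since $y$ and $[y,\tau]$ are tangent, the Lie derivative satisfies $(\mathfrak L_yh)(\mathrm n,\tau)=-h([y,\mathrm n],\tau)$ on $\Gamma$. For the Euclidean metric $\mathfrak L_yh=2Dy$, so $[y,\mathrm n]$ is normal. Hence $(\mathfrak L_yh)(\mathrm n,\tau)=0$ for every such $h$, and the same holds for $p$. The claim follows from $D[y,p]=\mathfrak L_yDp-\mathfrak L_pDy$.

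Consequently $N(z,y,p)=-(z,\upsilon([y,p]))$, and
\[
|\upsilon([y,p])-y\cdot\nabla\upsilon(p)+p\cdot\nabla\upsilon(y)|\le C(|\nabla y|\,|\nabla^2p|+|\nabla^2y|\,|\nabla p|).
\]
On the other hand, \eqref{N} and an integration by parts give
\[
N(y,z,p)=-(\upsilon(y),z\cdot\nabla p)-(z,p\cdot\nabla\upsilon(y)).
\]
In the sum the third derivatives of $y$ cancel. Write $\upsilon(p)=z+\nabla\varpi$, where $\|\nabla\varpi\|_2\le C\|z\|_2$. Then
\[
(z,y\cdot\nabla\upsilon(p))=(z,y\cdot\nabla\nabla\varpi)=-(z\cdot\nabla y,\nabla\varpi).
\]
Since $\|p\|_{H^2}\le C\|z\|_2$, each remaining term is bounded by $C\|y\|_{H^s}\|z\|_2^2$.
\epf

\begin{lemma}\label{L2}
Let $2<s<3$. There is $d_0>0$ such that, if $u\in\cU_{ad}$ and
$d:=\|y_0\|_{H^s}+\|u\|_Q^{3-s}L^{s-2}\le d_0$, then $\|S(u)\|_{L^\infty(0,T;H^s)}\le1$.
\end{lemma}

\pf Let $Z^k$, $-2\le k\le2$, be the Hilbert scale of the Dirichlet Laplacian, with norms $|\cdot|_k$. Thus $Z^0=L^2$, $Z^1=H^1_0$, $Z^2=H^2\cap H^1_0$ and $Z^{-k}=(Z^k)'$. A field $v\in W\cap H^3$ is recovered from $q(v)$ through $(v,\nabla^\perp\varphi)_V=-\langle q(v),\varphi\rangle$, $\varphi\in Z^2$. The solution operator of this problem maps $Z^{k-3}$ into $H^k$ for $k=1$ and, by \eqref{K}, for $k=2,3$. Moreover, $q$ maps $H^k$ into $Z^{k-3}$ for $k=2,3$. Interpolation gives
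\begin{equation}\label{equiv}
\|v\|_{H^k}\le C|q(v)|_{k-3}\quad(1\le k\le3),\qquad |q(v)|_{k-3}\le C\|v\|_{H^k}\quad(2\le k\le3).
\end{equation}

Let $y=S(u)$. The transport equation $\partial_t\varphi+y\cdot\nabla\varphi=0$ preserves the $L^2$ norm and the zero boundary value, and
\[
(\partial_t+y\cdot\nabla)\Delta\varphi=-2\nabla y:\nabla^2\varphi-\Delta y\cdot\nabla\varphi.
\]
For $2<s\le3$, the right-hand side is bounded in $L^2$ by $C\|y\|_{H^s}|\varphi|_2$. By duality and interpolation, the transport from time $t'$ to time $t$ has norm at most
\begin{equation}\label{transport}
\exp\Big(C\int_{t'}^t\|y\|_{H^s}\Big)\qquad\text{on }Z^k,\quad-2\le k\le2.
\end{equation}
The curl of \eqref{state} reads
\begin{equation}\label{vort}
\partial_tq(y)+y\cdot\nabla q(y)+\kappa q(y)=\kappa\curl y+\curl u.
\end{equation}
We have $|\curl u|_{s-3}\le C\|u\|_2^{3-s}\|u\|_{H^1}^{s-2}$ and, by \eqref{apriori}, $\|\curl y\|_2\le Cd$. Duhamel's formula yields
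\[
\|y(t)\|_{H^s}\le Cd\exp\Big(C\int_0^t\|y\|_{H^s}\Big).
\]
For small $d$, the integral on the right, which is continuous in $t$, cannot reach $1$ on $[0,T]$. The lemma follows.
\epf

\begin{lemma}\label{L3}
Let $2<s\le3$ and $u,w\in\cU$. Assume that $y=S(u)$ and $y_\pm=S(u\pm w)$ are bounded by $M$ in $L^\infty(0,T;H^s)$. Then $z_\pm=y_\pm-y$ satisfy
\begin{align}
\|z_\pm\|_{L^\infty(0,T;H^{s-1})}&\le Ce^{CM}\|w\|_Q,\label{S1}\\
\|z_++z_-\|_{L^\infty(0,T;L^2)}&\le Ce^{CM}\|w\|_Q^2.\label{S2}
\end{align}
If $s=3$, then also
\begin{equation}\label{S3}
\|z_+-S'(u)[w]\|_{L^\infty(0,T;V)}\le Ce^{CM}\|w\|_Q^2.
\end{equation}
\end{lemma}

\pf By \eqref{vort}, $z=z_\pm$ solves
\[
\partial_tq(z)+y_\pm\cdot\nabla q(z)+\kappa q(z)=-\dv(q(y)z)+\kappa\curl z\pm\curl w.
\]
The map $\varphi\mapsto z\cdot\nabla\varphi$ sends $Z^1$ into $Z^0$ and $Z^2$ into $Z^1$, with norm at most $C\|z\|_{H^{s-1}}$. Interpolation and duality give
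\[
|\dv(q(y)z)|_{s-4}\le C|q(y)|_{s-3}\|z\|_{H^{s-1}}.
\]
Using \eqref{equiv} and \eqref{transport}, we obtain
\[
\|z(t)\|_{H^{s-1}}\le C\int_0^te^{CM(t-t')}\big((1+M)\|z\|_{H^{s-1}}+\|w\|_2\big)\,dt',
\]
and Gronwall's lemma gives \eqref{S1}.

The sum $\widetilde z=z_++z_-$ solves \eqref{lin} with right-hand side $-\sum_\pm N(z_\pm,z_\pm,\phi)$. Take $\phi=K\widetilde z$. The viscous term equals $\kappa(\|\widetilde z\|_2^2-\|K\widetilde z\|_V^2)\ge0$, so \eqref{N2} and \eqref{N3} give
\[
\frac{d}{dt}\|\widetilde z\|_2^2\le CM\|\widetilde z\|_2^2+C\|\widetilde z\|_2\sum_\pm\|z_\pm\|_{H^{s-1}}^2.
\]
This implies \eqref{S2}. Finally, $z_+-S'(u)[w]$ solves \eqref{lin} with right-hand side $-N(z_+,z_+,\phi)$. Testing with this difference and using \eqref{N0}, \eqref{N1} and \eqref{S1}, we get \eqref{S3}.
\epf

\section{An unstable vortex in the disk}

In this section $\cO$ is the unit disk, with polar coordinates $(r,\theta)$. Rotations act on vector fields, and they commute with $K$. The invariant elements of $V$ are the \emph{circular} fields $v=\Omega_v(r)x^\perp$, where $x^\perp=(-x_2,x_1)$. Let $\cC$ be the space of circular fields in $W\cap H^3$. Its smooth elements are dense in it, by \eqref{K} and averaging over rotations. For $v\in\cC$,
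\begin{equation}\label{radial}
\sup_{0<r<1}\big(|\Omega_v|+|\Omega_v'|+r|\Omega_v''|\big)\le C\|v\|_{H^3}.
\end{equation}
Indeed, $\omega=\curl v$ is bounded, and $|r\omega'|=|\int_0^r\Delta\omega\,r'dr'|\le Cr\|v\|_{H^3}$. It remains to integrate $(r^2\Omega_v)'=r\omega$ and $(r^3\Omega_v')'=r^2\omega'$.

If $\phi=\nabla^\perp\varphi$, then $v\wedge\phi=\Omega_v\partial_\theta\varphi$. This has zero mean on circles, and vanishes if $\phi$ is circular. Therefore
\begin{equation}\label{vanish}
N(v,v,\phi)=0,\quad N(z,v,p)=N(v,z,p)=0,\qquad v,p\in\cC,\ z\in W,\ \phi\in V.
\end{equation}

We now allow complex fields. The form $N$ is extended trilinearly, and scalar products are antilinear in the second argument. Let $X$ be the space of the $z\in V$ whose stream function has the form $f_z(r)e^{4i\theta}$. It is an eigenspace of the rotations, so $KX\subset X$. In the polar frame, the Hessian of $fe^{4i\theta}$ has entries $f''$, $4i(f'/r-f/r^2)$ and $f'/r-16f/r^2$, multiplied by $e^{4i\theta}$. Hence
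\begin{equation}\label{hardy}
\|z\|_V^2\simeq\int_0^1\Big(|f_z''|^2+\frac{|f_z'|^2}{r^2}+\frac{|f_z|^2}{r^4}\Big)r\,dr,\qquad
\sup\Big(|f_z'|+\frac{|f_z|}r\Big)\le C\|z\|_V.
\end{equation}
The second bound is the one-dimensional Sobolev inequality in the variable $\log r$.

For radial functions $\Omega$ and $q$, we define operators $\cM_\Omega$ and $\Theta_q$ on $X$ by
\[
f_{\cM_\Omega z}=\Omega f_z,\qquad(\Theta_qz,\phi)_V=2\pi\int_0^1q\,(f_z\overline{f_\phi})'\,dr\quad(\phi\in X).
\]
By \eqref{hardy},
\begin{equation}\label{ops}
\|\cM_\Omega\|\le C\sup\big(|\Omega|+r|\Omega'|+r^2|\Omega''|\big),\qquad\|\Theta_qz\|_V\le C\|q\|_2\|z\|_2.
\end{equation}
For $v\in\cC$, $z\in X\cap W$ and $\phi\in X$, we have $[v,\phi]=4i\cM_{\Omega_v}\phi$ and $z\wedge\overline\phi=-4ir^{-1}(f_z\overline{f_\phi})'$. With adjoints taken in $(\cdot,\cdot)_V$, this gives
\begin{equation}\label{forms}
N(z,v,\overline\phi)=4i(\cM_{\Omega_v}^*z,\phi)_V,\qquad N(v,z,\overline\phi)=-4i(\Theta_{q(v)}z,\phi)_V.
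\end{equation}
Suppose that the state $y$ is circular and that $w$ takes values in $X$. By uniqueness, the solution operator of \eqref{lin} commutes with rotations, so $z$ takes values in $X$. By \eqref{forms}, $z$ solves an ordinary differential equation in $X$ with bounded operators:
\begin{equation}\label{ode}
z'=\cL_{y(t)}z-\kappa(I-K)z+Kw,\quad z(0)=0,\qquad\cL_v:=-4i\big(\cM_{\Omega_v}^*-\Theta_{q(v)}\big).
\end{equation}

\medskip

We now define the vortex. Let
\[
r_1=1,\quad r_2=\sqrt{3/2},\quad\gamma_1=3,\quad\gamma_2=-2,\qquad q_*=\gamma_1\mathbf 1_{\{r<r_1\}}+\gamma_2\mathbf 1_{\{r<r_2\}}.
\]
The function $q_*$ has zero integral over $\mathbb R^2$, so $-\Delta\omega_*=q_*$ has a radial solution vanishing for $r\ge r_2$. Explicitly, $-r\omega_*'$ equals $r^2/2$ on $[0,r_1]$ and $3/2-r^2$ on $[r_1,r_2]$. The corresponding angular velocity is
\[
\Omega_*(r)=\frac1{r^2}\int_0^r\omega_*\,r'dr'=\frac{\omega_*(r)}2-\frac1{2r^2}\int_0^r\omega_*'\,r'^2dr'.
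\]
It is non-increasing, because $\omega_*$ is. Direct integration gives
\begin{equation}\label{Omega}
\Omega_*(r_1)=\frac38\log\frac32-\frac1{16},\quad\Omega_*(r)=\frac3{32r^2}\ \ (r\ge r_2),\quad\Omega_*\ge\frac1{16}\ \text{ on }[0,r_2].
\end{equation}
Fix a smooth $\chi(r)$ equal to $1$ for $r\le1/2$ and to $0$ for $r\ge3/4$. For $0<\delta\le1/4$, put
\[
\Omega_\delta(r)=\chi(r)\Omega_*(r/\delta),\qquad Y_\delta=\Omega_\delta(r)x^\perp,\qquad q_\delta=\alpha\delta^{-2}q_*(r/\delta).
\]
By \eqref{Omega}, $\curl Y_\delta-\omega_*(r/\delta)$ is $\delta^2$ times a fixed smooth function. Since $Y_\delta$ is solenoidal and compactly supported, $Y_\delta\in\cC$ and
\begin{equation}\label{Y}
\|Y_\delta\|_{H^s}\le C\delta^{2-s}\quad(1\le s\le3),\qquad\|q(Y_\delta)-q_\delta\|_2\le C\delta.
\end{equation}
The principal part of $\cL_{Y_\delta}$ is $\cL=-4i(\cM_{\Omega_\delta}^*-\Theta_{q_\delta})$. All constants below are independent of $\delta$.

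\begin{lemma}\label{L4}
For small $\delta$ we have $\|\cL\|\le C$, and the following holds.

\textup{(i)} $\cL$ has an eigenvalue $\mu$ with $\sigma:=\re\mu\ge1/25$, and an eigenvector $\zeta$ with
\[
\|\zeta\|_V\le C,\qquad\|\zeta\|_2^2\le0.99\,\frac{\pi\delta^2}{128},
\]
where $\zeta$ is normalized as in \eqref{flux} below.

\textup{(ii)} There is a linear functional $\ell$ on $X$ with $\|\ell\|\le C$, $\ell(\zeta)=1$, $\ell\circ\cL=\mu\ell$, and
\[
\|e^{\xi\cL}h\|_V\le C(1+\xi)^2\|h\|_V\qquad\text{for }\xi\ge0,\ h\in\ker\ell.
\]

\textup{(iii)} There is $\zeta^\sharp\in X\cap C_c^\infty(\cO)$ with $\|\zeta^\sharp-\zeta\|_V\le C\delta^2$ and $\|\zeta^\sharp\|_{H^3}\le C\delta^{-4}$.
\end{lemma}

\pf \emph{Step 1: an invariant plane.} Define $\zeta_1,\zeta_2\in X$ by
\[
(\zeta_j,\phi)_V=2\pi\alpha\delta^{-1}\overline{f_\phi(\delta r_j)},\qquad\phi\in X.
\]
By \eqref{hardy}, $\|\zeta_j\|_V\le C$. For real $\Omega$, the definitions give
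\begin{equation}\label{plane}
\cM_\Omega^*\zeta_j=\Omega(\delta r_j)\zeta_j,\qquad\Theta_{q_\delta}z=\sum_j\gamma_j\delta^{-1}f_z(\delta r_j)\,\zeta_j.
\end{equation}
With \eqref{hardy} and \eqref{ops}, this shows that $\|\cL\|\le C$. The matrix $g^\delta_{jk}=\delta^{-1}f_{\zeta_k}(\delta r_j)=(2\pi\alpha)^{-1}(\zeta_k,\zeta_j)_V$ is Hermitian, and
\[
\cL\sum_jc_j\zeta_j=\sum_j(-4iB^\delta c)_j\zeta_j,\qquad B^\delta=\diag(\Omega_*(r_j))-\diag(\gamma_j)\,g^\delta.
\]

\emph{Step 2: approximation of $\zeta_j$.} With $r_<=\min(r,r_j)$ and $r_>=\max(r,r_j)$, let
\[
G_j=g_j(r)e^{4i\theta},\qquad g_j(r)=\frac1{32}\Big(\frac{r_<}{r_>}\Big)^4\Big(\frac{r_>^2}3-\frac{r_<^2}5\Big).
\]
Then $G_j\in C^2(\mathbb R^2)$, $|\nabla^kG_j|\le C(1+r)^{-2-k}$ for $k\le3$, and $\Delta G_j=-\frac18(r_</r_>)^4e^{4i\theta}$. Hence $\Delta^2G_j$ is the measure with density $e^{4i\theta}/r_j$ on the circle $r=r_j$, and
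\begin{equation}\label{Gnorm}
\int_{\mathbb R^2}|\nabla G_j|^2=-\int_{\mathbb R^2}\overline{G_j}\Delta G_j
=\frac{2\pi r_j^4}{256}\Big(\frac1{30}-\frac1{60}+\frac1{12}-\frac1{30}\Big)=\frac{\pi r_j^4}{15\cdot128}.
\end{equation}
Put $\psi_j=\delta\chi(r)G_j(x/\delta)$ and $\widetilde\zeta_j=\nabla^\perp\psi_j\in X$. Since $\psi_j$ has compact support, for $\phi=\nabla^\perp\varphi\in X$ we have
\[
(\widetilde\zeta_j,\phi)_V=(\widetilde\zeta_j,\phi)+\alpha(\Delta\psi_j,\Delta\varphi).
\]
The first term is at most $\|\widetilde\zeta_j\|_1\|\phi\|_\infty\le C\delta^2\|\phi\|_V$. For $r\ge1/2$, the function $\psi_j$ is $O(\delta^3)$ with all its derivatives. So the second term is $2\pi\alpha\delta^{-1}\overline{f_\phi(\delta r_j)}+O(\delta^3)\|\phi\|_V$. Therefore
\begin{equation}\label{approx}
\|\zeta_j-\widetilde\zeta_j\|_V\le C\delta^2,
\end{equation}
and, by \eqref{hardy},
\[
g^\delta=\big(g_k(r_j)\big)+O(\delta^2)=\begin{pmatrix}1/240&1/240\\1/240&1/160\end{pmatrix}+O(\delta^2).
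\]

\emph{Step 3: the eigenvalue.} The matrix $B^\delta$ has real trace and determinant. By \eqref{Omega}, its limit $B$ as $\delta\to0$ satisfies
\[
B_{11}-B_{22}=\frac38\Big(\log\frac32-\frac25\Big)\in(0,0.004),\qquad4B_{12}B_{21}=-\frac1{2400}.
\]
The discriminant of $B$ is thus smaller than $-1/2500$. For small $\delta$, the eigenvalues $\mu,\mu_-$ of $-4iB^\delta$ have real parts $\sigma,-\sigma$ with $\sigma\ge1/25$.

Let $c$ be an eigenvector for $\mu$. Multiply its $j$-th equation by $\overline{c_j}/\gamma_j$ and take real parts. This gives $\sigma|c_j|^2/\gamma_j=\re(4i\overline{c_j}(g^\delta c)_j)$. The sum over $j$ vanishes, as $g^\delta$ is Hermitian. Hence we can normalize $c$ so that
\begin{equation}\label{flux}
\zeta=c_1\zeta_1+c_2\zeta_2,\qquad|c_j|^2=|\gamma_j|,\qquad\re\big(4i\,\overline{c_j}(g^\delta c)_j\big)=(-1)^{j+1}\sigma.
\end{equation}
By \eqref{Gnorm}, \eqref{approx} and the triangle inequality,
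\[
\|\zeta\|_2^2\le\frac{\pi\delta^2}{15\cdot128}\Big(\sqrt3+\frac32\sqrt2+C\delta\Big)^2.
\]
Since $(\sqrt3+\frac32\sqrt2)^2=\frac{15}2+3\sqrt6<14.85=0.99\cdot15$, we obtain (i).

The field $\widetilde\zeta=c_1\widetilde\zeta_1+c_2\widetilde\zeta_2$ satisfies $\|\widetilde\zeta\|_{H^2}\le C/\delta$. Its convolution with a radial mollifier of width $\delta^3$ gives (iii).

\emph{Step 4: the remaining directions.} Let $\cT=-4i\cM_{\Omega_\delta}^*$. Then $e^{\xi\cT}$ is the adjoint of $\cM_{\exp(4i\xi\Omega_\delta)}$, so $\|e^{\xi\cT}\|\le C(1+\xi)^2$ by \eqref{ops}. Let $\zeta_-$ be a unit eigenvector for $\mu_-$ in the span of $\zeta_1,\zeta_2$. The limit of $g^\delta$ is positive definite, and $B$ has distinct eigenvalues. Thus coordinates in the basis $\zeta,\zeta_-$ are bounded uniformly in $\delta$. By \eqref{plane}, for $z\in X$,
\[
(\cL-\cT)e^{\xi\cT}z=k_+(\xi)\zeta+k_-(\xi)\zeta_-,\qquad|k_\pm(\xi)|\le C(1+\xi)^2\|z\|_V.
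\]
Set $\ell(z)=\int_0^\infty e^{-\mu\xi}k_+\,d\xi$. Duhamel's formula gives
\[
e^{\xi\cL}z-e^{\mu\xi}\ell(z)\zeta=e^{\xi\cT}z-\zeta\int_\xi^\infty e^{\mu(\xi-\xi')}k_+\,d\xi'+\zeta_-\int_0^\xi e^{\mu_-(\xi-\xi')}k_-\,d\xi'.
\]
The right-hand side has norm at most $C(1+\xi)^2\|z\|_V$. In particular $\ell(z)\zeta=\lim_{\xi\to\infty}e^{-\mu\xi}e^{\xi\cL}z$, which gives $\ell(\zeta)=1$ and $\ell\circ\cL=\mu\ell$. This proves (ii).
\epf

The effect of a perturbation $z\in X$ on the objective functional will be measured by
\[
\cB(p;z)=-\re\big(4i(z,\cM_{\Omega_p}z)_V\big),\qquad p\in\cC.
\]
For $z\in X\cap W$, \eqref{forms} shows that
\begin{equation}\label{BN}
\cB(p;z)=\re N(z,\overline z,p)=N(\re z,\re z,p)+N(\im z,\im z,p).
\end{equation}
The constant in the next lemma is to be compared with the one in Lemma \ref{L4}(i).

\begin{lemma}\label{L5}
Let $\eps$ be small and $\delta\le\eps$. If $F\in\cC$ and $h\in X$ satisfy $\|F-Y_\delta\|_{H^3}\le\eps$ and $\|h\|_V\le\eps\delta$, then
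\[
\cB(KF;\zeta+h)\ge(1-C\eps)\,\sigma\,\frac{\pi\delta^2}{128}.
\]
\end{lemma}

\pf Put $p=KF$ and $P=\Omega_p$. By \eqref{K} and \eqref{Y}, $\|p\|_{H^3}\le C\eps$. The field $\upsilon(p)-F$ is both circular and a gradient, so it vanishes. With \eqref{radial} and \eqref{Omega}, this gives
\[
\alpha r^{-3}(r^3P')'=P-\Omega_F\le-\tfrac1{16}(1-C\eps)\qquad\text{for }r\le\delta r_2.
\]
Hence $\alpha P'\le-(1-C\eps)r/64$ there, and $\alpha(P(\delta r_1)-P(\delta r_2))\ge(1-C\eps)\delta^2/256$. By \eqref{plane},
\[
(\zeta,\cM_P\zeta)_V=2\pi\alpha\sum_jP(\delta r_j)\,c_j\overline{(g^\delta c)_j},
\]
and so \eqref{flux} yields
\[
\cB(p;\zeta)=2\pi\alpha\sigma\big(P(\delta r_1)-P(\delta r_2)\big)\ge(1-C\eps)\,\sigma\,\frac{\pi\delta^2}{128}.
\]

The form $\cB(p;\cdot)$ does not change if $P$ is replaced by $P_0=P-P(0)$. By \eqref{radial}, $|P_0|+r|P_0'|+r^2|P_0''|\le C\eps r$. Thus $\|\cM_{P_0}\|\le C\eps$, and $\|\cM_{P_0}^*\zeta\|_V\le C\eps\delta$ by \eqref{plane}. From \eqref{hardy} and the decay of $G_j$,
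\[
\|\cM_{P_0}\widetilde\zeta_j\|_V^2\le C\eps^2\int_0^1r^2\delta^{-2}(1+r/\delta)^{-8}\,r\,dr\le C\eps^2\delta^2.
\]
By \eqref{approx}, $\|\cM_{P_0}\zeta\|_V\le C\eps\delta$ as well. Therefore
\[
|\cB(p;\zeta+h)-\cB(p;\zeta)|\le C\eps\big(\delta\|h\|_V+\|h\|_V^2\big)\le C\eps\delta^2,
\]
which completes the proof.
\epf

Finally, we show that a short pulse excites the mode $\zeta$ along any circular flow close to the decaying vortex $Ae^{-\kappa t}Y_\delta$.

\begin{lemma}\label{L6}
Let $\eps$ be small, $\delta\le\eps$ and $A\ge1$. Put $a(t)=Ae^{-\kappa t}$ and $t_0=\delta^2/A$, and assume that $\kappa\le\eps a(T)$ and $t_0\le T/4$. Let $y=a(Y_\delta+v)$, where $v\in C([0,T];\cC)$ and $\|v(t)\|_{H^3}\le\eps$. Then
\[
w=t_0^{-1}\mathbf 1_{(0,t_0)}(t)\,\upsilon(\zeta^\sharp)\qquad\text{satisfies}\qquad\|w\|_\cU^2\le CA\delta^{-10},
\]
and the solution of \eqref{ode} obeys $\|z\|_V\le C$ on $[0,t_0]$. On $[t_0,T]$ it has the form $z=\beta(t)(\zeta+h(t))$, where $\|h\|_V\le C\eps\delta$ and $b=|\beta|^2$ satisfies
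\begin{equation}\label{b}
\tfrac12\le b(t_0)\le2,\qquad2\sigma(1-C\eps)\,ab\le b'\le2\sigma(1+C\eps)\,ab.
\end{equation}
\end{lemma}

\pf The bound on $w$ follows from Lemma \ref{L4}(iii). Equation \eqref{ode} reads
\[
z'=a(\cL+\cE)z+t_0^{-1}\mathbf 1_{(0,t_0)}\zeta^\sharp,\qquad
\cE=-4i\cM_{\Omega_v}^*+4i\Theta_{q(Y_\delta+v)-q_\delta}-\frac\kappa a(I-K).
\]
By \eqref{radial}, \eqref{ops} and \eqref{Y}, $\|\cE\|\le C\eps$. On $\zeta$ we gain a factor $\delta$, modulo multiples of $\zeta$. Indeed, \eqref{plane} and \eqref{radial} give $\|\cM_{\Omega_v}^*\zeta-\Omega_v(0)\zeta\|_V\le C\eps\delta$, while the terms with $\Theta$ and $K$ are bounded by $C\eps\|\zeta\|_2\le C\eps\delta$. Since $\ell(\zeta)=1$, it follows that
\begin{equation}\label{gain}
\|\cE\zeta-\ell(\cE\zeta)\zeta\|_V\le C\eps\delta.
\end{equation}

As $At_0=\delta^2$, we have $\|z\|_V\le C$ on $[0,t_0]$ and $\|z(t_0)-\zeta\|_V\le C\delta^2$. Put $\beta=\ell(z)$ and $h=z/\beta-\zeta\in\ker\ell$. Then $|\beta(t_0)-1|+\|h(t_0)\|_V\le C\delta^2$. As long as $\beta\ne0$ and $\|h\|_V\le1$,
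\[
\beta'=a(\mu+k)\beta,\qquad h'=a(\cL-\mu)h+a(\cE-k)(\zeta+h),
\]
where $k=\ell(\cE(\zeta+h))=O(\eps)$. The vector $(\cE-k)(\zeta+h)$ lies in $\ker\ell$, and by \eqref{gain} its norm is at most $C\eps(\delta+\|h\|_V)$. By Lemma \ref{L4}(ii), the norm of $e^{\xi(\cL-\mu)}$ on $\ker\ell$ is at most $Ce^{-\sigma\xi/2}$. Duhamel's formula in the variable $\xi=\int_{t_0}^ta$ gives
\[
\sup\|h\|_V\le C\delta^2+C\eps\big(\delta+\sup\|h\|_V\big).
\]
For small $\eps$ we get $\|h\|_V\le C\eps\delta<1$, and $|\beta|$ increases. So the representation extends up to $T$, and the equation for $\beta$ gives \eqref{b}.
\epf

\section{Non-uniqueness and uniqueness results for the control problem $(\mathcal P)$}

We first show that near the vortices of Section 3 every optimal state breaks the rotational symmetry. We then treat small initial data, and finally combine the results into bounds for the uniqueness threshold.

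\subsection{Symmetry breaking for exponentially large costs}

\begin{theorem}\label{T1}
Let $\cO$ be the unit disk. There are $\eps_0,c>0$, depending only on $\alpha,\nu,T$, with the following property. For every $L>0$ and $y_d\in L^\infty(0,T;\cC)$ there is $A_0$ such that, if
\begin{gather*}
0<\delta\le\eps_0,\qquad A\ge A_0,\qquad y_0\in\cC,\qquad\|y_0-AY_\delta\|_{H^3}\le\eps_0A,\\
\lambda\ge0,\qquad1+\lambda\le\delta^{12}e^{cA},
\end{gather*}
then no optimal state of $(\mathcal P)$ is invariant under all rotations. Consequently, the rotations of any optimal state form a circle of optimal states, and there is a continuum of optimal controls.
\end{theorem}

\pf Rotations preserve $\cU_{ad}$ and $J$, and commute with $S$. So the last sentence follows from the preceding one. Suppose that an optimal pair $(u,y)$ has an invariant state. All rotations of $u$ produce $y$, and so does their average, because \eqref{weak} is affine in $u$. By convexity the average is admissible and optimal. We may therefore assume that $u$ is invariant.

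\emph{Step 1: the state and the adjoint state.} By \eqref{vanish}, $y'=-\kappa(I-K)y+Ku$. The operator $K$ is bounded on $\cC$, and $\|KY_\delta\|_{H^3}\le C\delta$ by \eqref{K} and \eqref{Y}. Hence
\begin{equation}\label{expK}
\|e^{\kappa tK}Y_\delta-Y_\delta\|_{H^3}\le C\delta,\qquad0\le t\le T.
\end{equation}
With $a(t)=Ae^{-\kappa t}$, Duhamel's formula gives
\[
\|y(t)-a(t)Y_\delta\|_{H^3}\le C(\eps_0A+L).
\]
Once $\eps_0$ is fixed, we take $A_0\ge\max(1,4/T)$ so large that $L$, $\kappa$ and $\|y_d\|_{L^\infty(0,T;H^3)}$ are at most $\eps_0a(T)$. Then $y/a$ and $(y-y_d)/a$ stay within $C\eps_0$ of $Y_\delta$ in $H^3$.

Define
\[
p(t)=K\int_t^Te^{-\kappa(t'-t)(I-K)}(y-y_d)(t')\,dt',\qquad m(t)=\int_t^Te^{-\kappa(t'-t)}a(t')\,dt'.
\]
Then $p(t)\in\cC$, $p(T)=0$, and
\begin{equation}\label{adj}
-(\partial_tp,\phi)_V+2\nu(Dp,D\phi)=(y-y_d,\phi),\qquad\forall\phi\in V.
\end{equation}
Moreover $m'=-a+\kappa m$ and $0\le m\le Ta$. By \eqref{expK},
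\begin{equation}\label{pF}
p(t)=m(t)KF(t),\qquad F(t)\in\cC,\quad\|F(t)-Y_\delta\|_{H^3}\le C\eps_0.
\end{equation}
In particular, $\|p(t)\|_{H^3}\le CA$.

\emph{Step 2: a necessary condition.} Let $w\in\cU$ be real, with zero average over rotations. Then $w$ is orthogonal to invariant fields in $L^2(Q)$ and in $\cU$. For small $\eta>0$, put
\[
k=\|w\|_\cU^2/L^2,\qquad w_\eta=w-\eta ku,\qquad u_\eta=u+\eta w_\eta.
\]
This control is admissible, since $\|u_\eta\|_\cU^2\le((1-\eta^2k)^2+\eta^2k)L^2\le L^2$. The quotient $z_\eta=(S(u_\eta)-y)/\eta$ solves \eqref{lin} with right-hand side $(w_\eta,\phi)-\eta N(z_\eta,z_\eta,\phi)$. Taking $\phi=p$ and using \eqref{vanish} and \eqref{adj}, we find
\[
\int_0^T(y-y_d,z_\eta)\,dt=\int_0^T\big((w_\eta,p)-\eta N(z_\eta,z_\eta,p)\big)\,dt.
\]
Therefore
\begin{equation}\label{expand}
\begin{split}
J(u_\eta)-J(u)={}&\eta\int_0^T(\lambda u+p,w_\eta)\,dt\\
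&+\frac{\eta^2}2\int_0^T\big(\|z_\eta\|_2^2+\lambda\|w_\eta\|_2^2-2N(z_\eta,z_\eta,p)\big)\,dt.
\end{split}
\end{equation}
By orthogonality, the first term on the right is $-\eta^2k\int_0^T(\lambda u+p,u)\,dt\le\eta^2kL\|p\|_Q$. By \eqref{S3}, $z_\eta\to z=S'(u)[w]$ in $L^\infty(0,T;V)$, and \eqref{N1} allows us to pass to the limit in $N$. As $u$ is optimal,
\[
0\le\int_0^T\big(\|z\|_2^2-2N(z,z,p)\big)\,dt+\big(\lambda+2L^{-1}\|p\|_Q\big)\|w\|_\cU^2.
\]
Apply this to the real and imaginary parts of the pulse of Lemma \ref{L6}, with $\eps=C\eps_0$, and add the results. From now on $z$ is the complex solution of that lemma. By \eqref{BN},
\begin{equation}\label{nec}
0\le\mathcal I+C(\lambda+A/L)A\delta^{-10},\qquad\mathcal I:=\int_0^T\big(\|z\|_2^2-2\cB(p;z)\big)\,dt.
\end{equation}

\emph{Step 3: the sign of $\mathcal I$.} The interval $(0,t_0)$ contributes at most $CAt_0\le C$. On $(t_0,T)$ we use Lemma \ref{L4}(i), Lemmas \ref{L5} and \ref{L6}, and \eqref{pF}. This gives
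\[
\mathcal I\le C+\frac{\pi\delta^2}{128}\int_{t_0}^Tb\,\big(0.99+C\eps_0-2\sigma(1-C\eps_0)m\big)\,dt.
\]
Since $(m/a)'=-1+2\kappa m/a$ and $\kappa/a\le\eps_0$, \eqref{b} yields
\[
(bm/a)'\le b\,\big(2\sigma(1+C\eps_0)m-1\big).
\]
The function $bm/a$ vanishes at $T$ and is at most $2T$ at $t_0$. Hence
\[
2\sigma(1+C\eps_0)\int_{t_0}^Tbm\,dt\ge\int_{t_0}^Tb\,dt-2T,
\]
and so
\[
\mathcal I\le C-\frac{\pi\delta^2}{128}(0.01-C\eps_0)\int_{t_0}^Tb\,dt.
\]
We fix $\eps_0$ so small that the lemmas apply, that $C\eps_0\le0.005$ here, and that $b'\ge\sigma ab$ in \eqref{b}. Put $c=Te^{-\kappa T}/200$. Since $t_0\le T/4$ and $\sigma\ge1/25$, we have $b\ge\frac12e^{2cA}$ on $[T/2,T]$. Thus $\mathcal I\le C-C^{-1}\delta^2e^{2cA}$, and \eqref{nec} implies
\[
\delta^2e^{2cA}\le C(1+L^{-1})A^2(1+\lambda)\delta^{-10}\le C(1+L^{-1})A^2\delta^2e^{cA}.
\]
This is false for $A\ge A_0$ if $A_0$ is large enough, independently of $\delta$ and $\lambda$.
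\epf

The same data defeat the second-order condition of \cite[Definition 3.1]{ACC}.

\begin{corollary}\label{C1}
Under the hypotheses of Theorem \ref{T1}, every optimal control $u$ satisfies
\[
\inf\big\{J''(u)[w,w]/\|w\|_Q^2:\ w\in\cU_{ad},\ w\ne0\big\}\le0.
\]
\end{corollary}

\pf By \cite[Theorem 1.1]{AC}, the adjoint equation of \eqref{lin} with source $S(u)-y_d$ has a solution $p\in L^\infty(0,T;W)$ with $\partial_tp\in L^2(0,T;V)$ and $p(T)=0$. Moreover, $\int_0^T(\lambda u+p,w)\,dt\ge0$ whenever $u+w\in\cU_{ad}$. As computed in the proof of \cite[Theorem 3.2]{ACC},
\[
J''(u)[w,w]=\int_0^T\big(\|z\|_2^2+\lambda\|w\|_2^2-2N(z,z,p)\big)\,dt,\qquad z=S'(u)[w].
\]
Let $u+w$ be the rotation of $u$ by a small nonzero angle. Then $w\ne0$, $J(u+w)=J(u)$, and $w\to0$ in $\cU$ with the angle. Testing the equation of $z_+=S(u+w)-S(u)$ with $p$ gives \eqref{expand} with $1,w,z_+$ in place of $\eta,w_\eta,z_\eta$. So the integral above becomes non-positive when $z$ is replaced by $z_+$. Both $z$ and $z_+$ are $O(\|w\|_Q)$ in $L^\infty(0,T;H^2)$. By \eqref{S3} and interpolation, their difference is $O(\|w\|_Q^{3/2})$ in $L^\infty(0,T;H^{3/2})$. Now \eqref{N2} with $s=5/2$ gives $J''(u)[w,w]\le O(\|w\|_Q^{5/2})$.
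\epf

\subsection{Small initial data}

In Theorem \ref{T1} the amplitude $A$ need only be logarithmic in $1/\delta$. This gives examples with small data.

\begin{theorem}\label{T2}
Let $\cO$ be the unit disk, $y_d\in L^\infty(0,T;\cC)$, $v\in\cC$, $0\le s<2$ and $\lambda_0,\rho>0$. There is a smooth $y_0\in\cC$ with $\|y_0-v\|_{H^s}<\rho$ such that $(\mathcal P)$ has a circle of optimal states for every $\lambda\in[0,\lambda_0]$. In particular, one may take $v=0$ and $y_d=0$.
\end{theorem}

\pf We may assume that $s\ge1$. Put $A=c^{-1}\log((1+\lambda_0)\delta^{-12})$. As $\delta\to0$, we have $A\to\infty$, while $\|AY_\delta\|_{H^s}\le CA\delta^{2-s}\to0$ by \eqref{Y}. Fix $\delta\le\eps_0$ with $A\ge A_0$, $\|v\|_{H^3}<\eps_0A$ and $\|AY_\delta\|_{H^s}<\rho$. Theorem \ref{T1} applies to every smooth $y_0\in\cC$ close enough to $v+AY_\delta$ in $H^3$.
\epf

These data are large in $H^3$, so there is no conflict with \cite{ACC}. Part (ii) of the next theorem shows that Theorem \ref{T2} is false for every $s>2$. Part (i) is \cite[Theorem 3.3]{ACC} with less explicit constants; we include it because it follows from the same computation.

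\begin{theorem}\label{T3}
Let $\cO$ be any smooth bounded simply connected domain, and let $y_d\in L^2(Q)$.

\textup{(i)} The optimal control is unique if $\lambda>C(1+\|y_d\|_Q)\exp\big(C(\|y_0\|_{H^3}+L)\big)$.

\textup{(ii)} Let $s>2$ and $\lambda_0>0$. There is $\rho>0$, depending only on $\cO,\alpha,\nu,T,L,s,\lambda_0$, such that the optimal control is unique whenever $\lambda\ge\lambda_0$, $y_0\in W\cap H^3$ and $\|y_0\|_{H^s}+\|y_d\|_Q\le\rho$.
\end{theorem}

\pf Write two optimal controls as $u\pm w$, so that $u\in\cU_{ad}$. In the notation of Lemma \ref{L3},
\begin{align*}
0&\ge J(u+w)+J(u-w)-2J(u)\\
&=\lambda\|w\|_Q^2+\tfrac12\|z_+\|_Q^2+\tfrac12\|z_-\|_Q^2+\int_0^T(y-y_d,z_++z_-)\,dt\\
&\ge\big(\lambda-Ce^{CM}\|y-y_d\|_Q\big)\|w\|_Q^2,
\end{align*}
where we used \eqref{S2}. With $s=3$ and \eqref{apriori}, this proves (i).

For (ii) we may assume that $s<3$. Comparison with the zero control gives $\lambda_0\|u\pm w\|_Q^2\le2J(0)\le C\rho^2$, and the same bound holds for $u$ by convexity. For small $\rho$, Lemma \ref{L2} applies to these three controls, so we may take $M=1$. By \eqref{apriori}, $\|y-y_d\|_Q\le C(1+\lambda_0^{-1/2})\rho$. Hence $w=0$ if $\rho$ is small.
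\epf

\subsection{Bounds for the uniqueness threshold}

For $s\ge0$ and $R>0$, let $\Lambda_s(R)$ be the supremum of the $\lambda>0$ such that $(\mathcal P)$ has more than one optimal control for some $y_0\in W\cap H^3$ with $\|y_0\|_{H^s}\le R$. We set $\Lambda_s(R)=0$ if there is no such $\lambda$.

\begin{theorem}\label{T4}
Let $\cO$ be the unit disk, $y_d=0$, and $\alpha,\nu,T,L>0$.

\textup{(i)} If $s\ge3$, there are $c_-,c_+>0$, depending only on $s$, $\alpha$ and the product $\nu T$, such that
\[
e^{c_-TR}\le\Lambda_s(R)\le e^{c_+TR}\qquad\text{for all sufficiently large }R.
\]
More precisely, there is a smooth $Y\in\cC$ with $\|Y\|_{H^s}=1$ such that, for large $R$, the datum $y_0=RY$ has a circle of optimal states for every $\lambda\in[0,e^{c_-TR}]$.

\textup{(ii)} If $0\le s<2$, then $\Lambda_s(R)=\infty$ for every $R>0$.

\textup{(iii)} If $s>2$, then $\Lambda_s(R)\to0$ as $R\to0$.
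\end{theorem}

\pf Parts (ii) and (iii) follow from Theorems \ref{T2} and \ref{T3}(ii). For (i), the change of variables $(y,u)\mapsto(Ty(Tt),T^2u(Tt))$ turns $(\mathcal P)$ into the same problem with
\[
(T,\nu,L,\lambda,y_0)\quad\text{replaced by}\quad(1,\nu T,T^{3/2}L,T^{-2}\lambda,Ty_0).
\]
So it is enough to treat $T=1$, with constants $c_\pm$ independent of $L$. The upper bound follows from Theorem \ref{T3}(i). For the lower bound, fix $\delta=\eps_0$ and a smooth nonzero $\widehat Y\in\cC$ with $\|\widehat Y-Y_\delta\|_{H^3}\le\eps_0$. Put $Y=\widehat Y/\|\widehat Y\|_{H^s}$ and $A=R/\|\widehat Y\|_{H^s}$. For large $R$, Theorem \ref{T1} applies to $y_0=RY=A\widehat Y$ and all $0\le\lambda\le\eps_0^{12}e^{cA}-1$. Any positive $c_-<c/\|\widehat Y\|_{H^s}$ will do.
\epf

By Corollary \ref{C1}, the lower bounds in (i) and (ii) also hold for the cost above which the second-order condition is guaranteed. Thus the constants in Theorems 3.2 and 3.3 of \cite{ACC} may be improvable, but in the disk their exponential dependence on the initial velocity cannot be removed, even if this velocity is measured in an arbitrarily strong Sobolev norm.

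\end{document}
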